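# Active Inference Planning as Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active inference plans by minimizing an expected free energy (EFE) whose epistemic term is either the entropy of the predicted state or the information gain of the predicted observation. Both choices give convex programs. We ask whether their optimal plans forget where they started. For the entropy form, we prove that optimal planning obeys a data-processing inequality, although different initial beliefs lead to different policies. At every discount factor, plans therefore converge exponentially to one steady state in every full-support model, and are asymptotically periodic in every finite model. On three or more states, Shannon entropy is the only smooth concave epistemic term with this convergence guarantee, up to scale and affine terms. Information gain has the guarantee only for erasure channels, and it can produce chaotic optimal plans at every discount factor.

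## 1 Introduction

An active inference agent predicts its future states and chooses the policy whose predictions have the lowest expected free energy [3]. Milosevic, Hinrichs and Scherf [1] showed that, for closed-loop policies and a fixed model, this is a convex Markov decision process (MDP). With a frozen recognition density, the nonlinear term is the negative entropy of each predicted state marginal. With the exact posterior, it is the negative information gain. Convexity holds in both cases.

Convexity says little about how an optimal plan behaves over time. Under a fixed policy, the data-processing inequality brings predictions from different initial beliefs closer together. But the EFE-optimal policy depends on the initial belief, so the planner can react to a difference that the dynamics would otherwise erase. In general discounted convex problems, this feedback can create several steady states, cycles and chaos [10–12]. We ask: *does an EFE-optimal plan forget its initial belief?*

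For the entropy form it does, at the rate that data processing guarantees for fixed policies (§4). If every decision rule contracts relative entropy by a factor $\kappa\le1$, then any two optimal plans with discount factor $\gamma$ satisfy
$$D_{\rm KL}(x_t\|z_t)\le\frac{\kappa^t}{1-\gamma\kappa}\,D_{\rm KL}(x_0\|z_0).$$
The bound does not involve the preferences or the number of states. A finite-horizon version covers the episodic objective of [1].

We then show that this stability characterizes Shannon entropy (§5). Every other smooth concave nonlinear epistemic term admits a full-support model with two attracting steady states. For information gain, we also construct a three-state model with nearly uniform transitions and chaotic optimal plans. Freezing the recognition density can thus change the qualitative behavior of the planner.

## 2 Related work

*EFE and entropy objectives.* Champion et al. [4] compare formulations of the EFE. We compare the dynamics of their minimizers. Convex MDP theory [5,6], including the sequel [2] to [1], mostly applies the nonlinearity to a time-aggregated occupancy, for which stationary policies suffice. We study the per-step discounted objective, which [1] defines but does not solve. Akshay et al. [7] and Krishna et al. [8] study per-step entropies, with results on memory, Bellman equations and complexity.

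*Turnpike theory.* Convergence of optimal plans to a steady state is called the turnpike property. Classical theorems require a discount factor near one [9]. The global results for discounted mean-field games in [13,14] likewise require a small discount rate, and [15] gives local results for quadratic Hamiltonians. These three papers treat diffusions with general couplings. We treat finite models and identify the coupling for which no restriction on the discount is needed. To our knowledge, both our inequality and its converse are new.

*Borrowed ideas.* Bounding a discounted value by a multiple of the stage cost, to obtain a Lyapunov function, is an established technique [16]. We apply it to Jensen gaps. Our converse is a control analogue of the characterizations of the Fisher metric [17] and of relative entropy [18] by data processing. Chaos under mild discounting is known for suitably designed utilities and technologies [11,12], and we take the idea of a tent-shaped feasible set from Nishimura and Yano [11]. Here the utility must be an information gain and the technology a Markov kernel.

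## 3 Discounted Active Inference

Fix finite sets of states $\mathcal S=\{1,\dots,n\}$, actions $\mathcal A$ and observations $\mathcal O$. A model consists of a kernel $p(s'|s,a)$ and an emission matrix $E(s,o)=p(o|s)$ with no zero column. We say it has *full support* if every $p(s'|s,a)>0$.

A *belief* is a predicted state marginal, written as a row vector in the simplex $\Delta$. A policy is a sequence of decision rules $\pi_t(a|s)$, possibly deterministic, with transition matrices $P_{\pi_t}$. From an initial belief $x$ it generates
$$\rho_0=x,\qquad \mu_t(s,a)=\rho_t(s)\pi_t(a|s),\qquad \rho_{t+1}=\rho_tP_{\pi_t}.$$
We call $(\rho_t)$ its *plan*. For a cost $\ell(s,a)$ and a continuous convex $F:\Delta\to\mathbb R$, the agent minimizes
$$\mathcal G(\pi;x)=\sum_{t=0}^{T}\gamma^t\big[\langle\ell,\mu_t\rangle+F(\rho_t)\big].\tag{1}$$
Either $T<\infty$ and $0<\gamma\le1$, or $T=\infty$ and $0<\gamma<1$.

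**Entropy form.** Here $F=-\mathcal H$, the negative Shannon entropy, and $\ell$ is arbitrary. The episodic EFE of [1] is the case $\gamma=1$, $\ell(s)=-\sum_oE(s,o)\log\tilde p(s,o)$.

**Information-gain form.** Here $F=-I_E$ and the cost comes from a positive preference $\check p$ over observations:
$$I_E(\rho)=\mathcal H(\rho E)-\sum_s\rho(s)\mathcal H(E(s,\cdot)),\qquad \ell=-E\log\check p .$$

If $F$ is strictly convex, each initial belief has a unique optimal plan (Lemma 1). For $T=\infty$ this plan is the orbit $\rho_t=\Theta^t(x)$ of a continuous *planning map* $\Theta:\Delta\to\Delta$.

## 4 Entropy Planning Obeys Data Processing

Throughout this section $F=-\mathcal H$. The proofs are in Appendix B.

### 4.1 Optimal plans contract

Let $\kappa$ be the least nonnegative number such that
$$D_{\rm KL}(xP_\pi\|zP_\pi)\le\kappa\,D_{\rm KL}(x\|z)$$
for every decision rule $\pi$ and all beliefs with $D_{\rm KL}(x\|z)<\infty$. Splitting off the mass common to all rows of $p$ and using joint convexity gives
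$$\kappa\le1-\sum_{s'}\min_{s,a}p(s'|s,a).\tag{2}$$
Thus $\kappa\le1$ always, and $\kappa<1$ under full support. Put $\Lambda_t=\sum_{k=0}^{T-t}(\gamma\kappa)^k$. For $T=\infty$ this equals $\Lambda=1/(1-\gamma\kappa)$.

**Proposition 1 (Data processing for optimal plans).** *In any finite model, any two optimal plans $(x_t)$ and $(z_t)$ satisfy*
$$\mathrm{TV}(x_t,z_t)^2\le2\Lambda_t\kappa^t\,\mathrm{TV}(x_0,z_0),\tag{3}$$
*and, if $D_{\rm KL}(x_0\|z_0)<\infty$,*
$$D_{\rm KL}(x_t\|z_t)\le\Lambda_t\kappa^t\,D_{\rm KL}(x_0\|z_0).\tag{4}$$

For a finite horizon, $\Lambda_T=1$. The nonlinear map from initial to final belief therefore satisfies the same bound as a fixed policy, with no extra factor. In general, the rate $\kappa$ cannot be improved, and a prefactor of order $1/(1-\gamma)$ is necessary when $\kappa=1$ (Appendix B.4).

The proof tracks the Jensen gap of the optimal value across a family of plans. Mixing the plans bounds this gap from below. Running a single policy from all their beliefs bounds it from above, because ordinary data processing applies to that policy. Together the two bounds force the gap to contract.

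### 4.2 Optimal plans become stationary

The equality case of this argument determines the long-run behavior without any mixing assumption.

**Proposition 2 (Turnpike at every discount).** *Let $T=\infty$, and take any finite model, any $\ell$ and any $\gamma\in(0,1)$. There are a decision rule $\pi^\star$ and an integer $N\ge1$ with the following property. For every $x$ there is a belief $y$, from which the stationary policy $\pi^\star$ is optimal, such that*
$$yP_{\pi^\star}^N=y,\qquad \mathrm{TV}\big(\Theta^t(x),\,yP_{\pi^\star}^t\big)\to0 .$$
*If every $P_\pi$ has a single recurrent class and that class is aperiodic, all optimal plans converge to one belief $\rho^\star$. They also do so if $\kappa<1$, and then*
$$\mathrm{TV}(\Theta^t(x),\rho^\star)^2\le\frac{2\kappa^t}{1-\gamma\kappa}.$$

The steady state links (1) to the other discounted objective in [1]. That objective is $\mathcal G^{\rm marg}(\pi;x)=\langle\ell,d\rangle-\mathcal H(d_{\mathcal S})$, where $d=(1-\gamma)\sum_t\gamma^t\mu_t$ and we take the entropy of its state marginal $d_{\mathcal S}$.

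**Corollary 1 (The steady state).** *Let $T=\infty$ and let the model have full support.*

1. *$\rho^\star$ is the only positive belief $\rho$ that is invariant under an optimal stationary policy of the ordinary discounted MDP with cost $\ell(s,a)+\log\rho(s)$.*
2. *Following an optimal policy from $x$ for $t$ steps and then switching to $\pi^\star$ costs at most $\Lambda^2(\gamma\kappa)^{t+1}D_{\rm KL}(x\|\rho^\star)$ more than the optimum.*
3. *$\min_\pi\mathcal G^{\rm marg}(\pi;x)=(1-\gamma)\min_\pi\mathcal G(\pi;x)$ if and only if $x=\rho^\star$.*

Part 1 says that the mean-field game with logarithmic crowd aversion has a unique stationary equilibrium distribution at every discount. Part 3 says that the Jensen gap between the two objectives closes at exactly one initial belief.

## 5 Only Shannon Entropy Guarantees Forgetting

From now on $T=\infty$. We say that a problem *settles* if all optimal plans converge to the same belief. It is *bistable* if there are distinct interior beliefs $x,z$ such that the optimal plan from every belief near $x$ is unique and converges to $x$, and likewise for $z$.

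### 5.1 Every other epistemic term admits bistability

**Proposition 3 (Characterization).** *Let $n\ge3$ and $\gamma\in(0,1)$. Let $F$ be continuous, convex and not affine on $\Delta$, and $C^2$ in its interior. Exactly one of the following holds.*

1. *$F=-c\mathcal H+\text{affine}$ for some $c>0$, and the problem settles for every full-support kernel and every cost.*
2. *The problem is bistable for some full-support kernel with two actions and some cost that depends only on the state.*

Which case holds does not depend on $\gamma$, so greater patience cannot restore the guarantee.

Call $E$ an *erasure channel* if each column is constant or has exactly one nonzero entry. Each observation then either says nothing about the state or reveals it.

**Corollary 2 (Information gain).** *Let $n\ge3$ and $\gamma\in(0,1)$, and suppose the rows of $E$ are not all equal. If $E$ is an erasure channel, the information-gain form settles for every full-support kernel and every preference. Otherwise it is bistable for some two-action full-support kernel and some preference.*

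In particular, every informative emission matrix with positive entries admits bistability. Both results are proved in Appendix C.

### 5.2 Information gain admits chaos

The topological entropy $h_{\rm top}(\Theta)$ is the exponential growth rate of the number of distinguishable optimal plans. For the entropy form it is zero, because (3) makes the iterates of $\Theta$ equicontinuous.

**Proposition 4 (Chaotic plans).** *Let $\gamma\in(0,1)$, $h=\min\{\log2,\tfrac12\log(1/\gamma)\}$ and $0<\varepsilon<h$. There is a full-support information-gain problem with three states, three actions and three observations such that:*

1. *$E$ is positive and invertible, so optimal plans are unique;*
2. *every transition probability is within $\varepsilon$ of $1/3$;*
3. *$h_{\rm top}(\Theta)\ge h-\varepsilon$, and there are periodic optimal plans of arbitrarily large least period.*

By (2), this model has $\kappa\le3\varepsilon$. For small $\varepsilon$, every fixed policy forgets its initial belief almost immediately, and so does the entropy planner. The chaos comes from optimizing information gain. The construction is in Appendix D.

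## 6 Conclusion

The entropy and information-gain forms of the EFE are both convex, but their optimal plans can behave very differently. Entropy planning inherits the forgetting of the underlying Markov dynamics at every discount, and this property singles out Shannon entropy. Information gain can instead produce permanent dependence on the initial belief, or chaos.

These results concern predicted marginals under a fixed model. They do not cover model learning or replanning after each observation. The chaos we prove is topological, and we make no claim that it occurs on a set of initial beliefs of positive volume.

# Appendix

## A Notation and conventions

| Symbol | Meaning |
|---|---|
| $\mathrm{TV}(x,z)$ | total variation distance, $\frac12\lVert x-z\rVert_1$ |
| $\mathcal G_t(\pi;x)$ | objective over times $t,\dots,T$, started at $x$ and discounted from $t$ |
| $V_t(x)$ | its minimum, with $V_{T+1}=0$; written $V$ when $T=\infty$ |
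| $\mathbb R^n_0$ | row vectors with zero sum |
| $\mathbf 1$, $\mathbf e_i$ | all-ones column, $i$-th unit row |
| $\nabla F$ | gradient as a column, defined up to multiples of $\mathbf 1$ |
| $B_x$ | Hessian of $F$ at $x$, a bilinear form on $\mathbb R^n_0$ |

**Lemma 1 (Well-posedness).** *Optimal policies exist, their tails are optimal, and each $V_t$ is continuous and convex. If $F$ is strictly convex, the optimal plan is unique and each of its marginals is continuous in the initial belief.*

*Proof.* The policies form a compact set in the product topology. The series (1) converges uniformly, so $\mathcal G$ is jointly continuous. Hence minimizers exist and $V_t$ is continuous. A nonoptimal tail could be replaced by a better one.

The occupancy sequences $(\mu_t)$ are exactly the nonnegative solutions of the linear flow equations, with a policy recovered by conditioning. They can therefore be mixed. This gives convexity of $V_t$, and uniqueness of the plan when $F$ is strictly convex. If $x_j\to x$, every limit point of optimal policies for $x_j$ is optimal for $x$. Uniqueness then gives continuity. ∎

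## B Optimal plans obey data processing

### B.1 Two bounds on a Jensen gap

Take finitely or countably many optimal plans $(x^i_t)$, and positive weights $w_i$ summing to one. Put $\bar x_t=\sum_iw_ix^i_t$ and
$$I_t=\mathcal H(\bar x_t)-\sum_iw_i\mathcal H(x^i_t)=\sum_iw_iD_{\rm KL}(x^i_t\|\bar x_t),$$
$$J_t=\sum_iw_iV_t(x^i_t)-V_t(\bar x_t)\ge0 .$$
For a given $t$, let $\sigma$ be a policy that is optimal from $\bar x_t$. Its average regret on the individual beliefs is
$$\mathrm{Reg}_t=\sum_iw_i\big[\mathcal G_t(\sigma;x^i_t)-V_t(x^i_t)\big]\ge0.$$

**Lemma 2.** *For all $t\le T$,*
$$I_t+\gamma J_{t+1}\le J_t,\qquad J_t+\mathrm{Reg}_t\le\Lambda_tI_t,\tag{5}$$
*where $J_{T+1}=0$.*

*Proof.* Each plan is optimal, so its occupancy $\mu^i_t$ satisfies
$$V_t(x^i_t)=\langle\ell,\mu^i_t\rangle-\mathcal H(x^i_t)+\gamma V_{t+1}(x^i_{t+1}).$$
The mixture $\bar\mu_t=\sum_iw_i\mu^i_t$ has state marginal $\bar x_t$ and leads to $\bar x_{t+1}$. Hence
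$$V_t(\bar x_t)\le\langle\ell,\bar\mu_t\rangle-\mathcal H(\bar x_t)+\gamma V_{t+1}(\bar x_{t+1}).$$
Subtracting this from the average of the equalities gives the first bound.

Let $M_k$ be the product of the first $k$ transition matrices of $\sigma$. Under $\sigma$ the $\ell$-terms are linear in the initial belief, so they cancel in
$$J_t+\mathrm{Reg}_t=\sum_iw_i\mathcal G_t(\sigma;x^i_t)-\mathcal G_t(\sigma;\bar x_t)=\sum_{k=0}^{T-t}\gamma^k\sum_iw_iD_{\rm KL}(x^i_tM_k\|\bar x_tM_k).$$
The inner sum is at most $\kappa^kI_t$, which gives the second bound. ∎

*Proof of Proposition 1.* For $t<T$ we have $\Lambda_t-1=\gamma\kappa\Lambda_{t+1}$. By (5),
$$\gamma J_{t+1}\le J_t-I_t\le\Big(1-\frac1{\Lambda_t}\Big)J_t,\qquad\text{so}\qquad\frac{J_{t+1}}{\Lambda_{t+1}}\le\kappa\,\frac{J_t}{\Lambda_t}.\tag{6}$$
Since $I_t\le J_t$ and $J_0\le\Lambda_0I_0$, it follows that
$$I_t\le\Lambda_t\kappa^tI_0.\tag{7}$$

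Apply (7) to two plans with weights $(w,1-w)$, divide by $w$, and let $w\downarrow0$. We have $I_t/w\to D_{\rm KL}(x_t\|z_t)$. When this divergence is finite, the limit is the derivative of $I_t$ at $w=0$. Otherwise it follows from $I_t/w\ge D_{\rm KL}(x_t\|\bar x_t)\to\infty$. This proves (4).

With equal weights, Pinsker's inequality gives $I_t\ge\frac12\mathrm{TV}(x_t,z_t)^2$. Also $I_0\le\mathrm{TV}(x_0,z_0)$, because $\log u\le u-1$ gives
$$D_{\rm KL}\Big(x\Big\|\frac{x+z}2\Big)\le\sum_{s:\,x(s)>0}x(s)\,\frac{x(s)-z(s)}{x(s)+z(s)}\le\mathrm{TV}(x,z).$$
This proves (3). ∎

### B.2 The planning map is linear on its attractor

*Proof of Proposition 2.* Let $\Omega=\bigcap_t\Theta^t(\Delta)$. This nested intersection is nonempty and compact, satisfies $\Theta(\Omega)=\Omega$, and contains every limit point of every orbit.

*Step 1: recurrence.* By (3) and the Arzelà–Ascoli theorem, some subsequence $\Theta^{t_j}$ converges uniformly. Put $m_j=t_{j+1}-t_j\ge1$. Any $y\in\Omega$ can be written as $\Theta^{t_j}(y_j)$. Thus
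$$\Theta^{m_j}(y)-y=\Theta^{t_{j+1}}(y_j)-\Theta^{t_j}(y_j)\to0$$
uniformly on $\Omega$.

*Step 2: one policy is optimal on all of $\Omega$.* In Lemma 2, take a sequence $(x^i_0)_{i\ge1}$ dense in $\Omega$, with repetitions allowed, and weights $2^{-i}$. By (6), $J_t$ is nonincreasing. By Step 1 and continuity of $V$, $J_{m_j}\to J_0$. Therefore $J_1=J_0$, and the first bound in (5) gives $I_0\le(1-\gamma)J_0$. The second bound then gives
$$J_0+\mathrm{Reg}_0\le\frac{I_0}{1-\gamma}\le J_0 .$$
So $\mathrm{Reg}_0=0$. The policy $\sigma$ is optimal from every $x^i_0$, and by continuity from every point of $\Omega$.

Let $\pi^\star$ be its first rule and $P=P_{\pi^\star}$. For $y\in\Omega$ we have $\Theta(y)=yP\in\Omega$ and
$$V(y)=\sum_{s,a}y(s)\pi^\star(a|s)\ell(s,a)-\mathcal H(y)+\gamma V(yP).$$
Iterating shows that the stationary policy $\pi^\star$ is optimal from $y$.

*Step 3: periodicity.* Let $N$ be the least common multiple of the periods of the recurrent classes of $P$. Then $P^{Nt}$ converges to a matrix $P_\infty$ with $P_\infty P^N=P_\infty$. Each $y\in\Omega$ lies in $\Omega P^{Nt}$ for every $t$. By compactness it lies in $\Omega P_\infty$, so $yP^N=y$.

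Given $x$, let $y\in\Omega$ be a limit point of $\Theta^{Nt}(x)$. For all $k$ and $t$, (3) gives
$$\mathrm{TV}\big(\Theta^{Nt+k}(x),\,yP^{Nt+k}\big)^2\le2\Lambda\,\mathrm{TV}\big(\Theta^{Nt}(x),y\big).$$
The right side is arbitrarily small for suitable $t$, which proves the main claim.

If $P$ has a single recurrent class and it is aperiodic, then $N=1$ and $\Omega$ consists of the unique invariant law of $P$. If $\kappa<1$, then (3) shows that $\Omega$ is a single point and gives the stated rate. ∎

### B.3 The steady state

*Proof of Corollary 1.* For a positive belief $\rho$, let $L_\rho(\pi;x)=\sum_t\gamma^t\langle\ell+\log\rho,\mu_t\rangle$. Then
$$\mathcal G(\pi;x)=L_\rho(\pi;x)+\sum_t\gamma^tD_{\rm KL}(\rho_t\|\rho).\tag{8}$$

(1) A policy that minimizes $L_\rho(\cdot;\rho)$ and keeps $\rho$ fixed minimizes both terms of (8). So $\Theta(\rho)=\rho$, and hence $\rho=\rho^\star$.

Conversely, $\rho^\star$ is positive by full support. Start at $\rho^\star$ and mix the occupancies of $\pi^\star$ with a fraction $\epsilon$ of those of any other policy. The divergence term in (8) is $O(\epsilon^2)$, while $L_{\rho^\star}$ changes linearly. Hence $\pi^\star$ minimizes $L_{\rho^\star}(\cdot;\rho^\star)$. An ordinary discounted MDP has a policy that is optimal from all states at once [21], and $\rho^\star$ is positive. So $\pi^\star$ minimizes $L_{\rho^\star}(\cdot;x)$ for every $x$.

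(2) By (8) and part 1,
$$L_{\rho^\star}(\pi^\star;x)+D_{\rm KL}(x\|\rho^\star)\le V(x)\le\mathcal G(\pi^\star;x)\le L_{\rho^\star}(\pi^\star;x)+\Lambda D_{\rm KL}(x\|\rho^\star).$$
Since $\Lambda-1=\gamma\kappa\Lambda$, switching at time $t$ loses at most $\gamma^{t+1}\kappa\Lambda D_{\rm KL}(\Theta^t(x)\|\rho^\star)$. Now apply (4).

(3) Strict concavity of $\mathcal H$ gives $\mathcal G^{\rm marg}(\pi;x)\le(1-\gamma)\mathcal G(\pi;x)$, with equality exactly when the plan is constant. If the minima agree, the $\mathcal G$-optimal plan is therefore constant, so $x=\rho^\star$. Conversely, for every $\pi$,
$$\mathcal G^{\rm marg}(\pi;\rho^\star)=(1-\gamma)L_{\rho^\star}(\pi;\rho^\star)+D_{\rm KL}(d_{\mathcal S}\|\rho^\star)\ge(1-\gamma)V(\rho^\star).\qquad∎$$

### B.4 Sharpness

*The rate.* Take two states and one action, which flips the state with probability $q$. Then $\kappa=(1-2q)^2$ [19]. For uniform $z_0$ and $x_0\to z_0$, the ratio of the two divergences in (4) tends to $\kappa^t$.

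*The prefactor.* Let $T=\infty$, $\ell=0$ and $\theta=\sqrt{1-\gamma}$. Take six states $A_\pm,B_\pm,C,Z$. The states $A_\pm$ and $Z$ are absorbing, and $B_\pm$ move to $Z$. At $C$, action $\pm$ leads to $A_\pm$ with probability $\theta$ and to $B_\pm$ otherwise.

Let $x_0^\epsilon$ put mass $1/2$ on $C$ and $(1\pm\epsilon)/4$ on $A_\pm$. A plan is determined by $\alpha=\pi_0(+|C)-\pi_0(-|C)$. Write $k(u)=\log2-\mathcal H(\frac{1+u}2,\frac{1-u}2)=\frac{u^2}2+O(u^4)$. Up to a constant and a positive factor, the objective is
$$\frac{1+\theta}{\theta^2}\,k\Big(\frac{\epsilon+\theta\alpha}{1+\theta}\Big)+(1-\theta)\,k(\alpha).$$
By the implicit function theorem, its minimizer is $\alpha=-\epsilon/(\theta(2-\theta^2))+o(\epsilon)$. We have $D_{\rm KL}(x^\epsilon_0\|x^0_0)=\frac12k(\epsilon)$ and $D_{\rm KL}(x^\epsilon_1\|x^0_1)\ge\frac{1-\theta}2k(\alpha)$. Hence
$$\liminf_{\epsilon\to0}\frac{D_{\rm KL}(x^\epsilon_1\|x^0_1)}{D_{\rm KL}(x^\epsilon_0\|x^0_0)}\ge\frac{1-\sqrt{1-\gamma}}{4(1-\gamma)}.$$

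## C Forgetting characterizes Shannon entropy

A *rate matrix* has nonnegative off-diagonal entries and zero row sums. Consider the condition
$$B_x(vA,v)\le0\quad\text{for all interior }x,\text{ all }v\in\mathbb R^n_0,\text{ and all rate matrices }A\text{ with }xA=0.\tag{9}$$
We first show that its failure gives bistability, and then that only entropy satisfies it.

### C.1 Expansion creates two steady states

**Lemma 3.** *If (9) fails, the problem is bistable at some beliefs $x,z$, for a two-action full-support kernel and a cost $\ell=\theta(\nabla F(x)-\nabla F(z))$ with $\theta\in\mathbb R$.*

*Proof.* Take $x,v,A$ with $B_x(vA,v)>0$. After adding a small positive multiple of $\mathbf 1x-\mathrm{Id}$ to $A$, we may assume that its off-diagonal entries are positive. Put
$$P=\mathrm{Id}+\epsilon A,\qquad R=(\mathrm{Id}-\gamma P)^{-1}=\sum_k\gamma^kP^k.$$
As $\epsilon\downarrow0$, $R\to\mathrm{Id}/(1-\gamma)$. Fix $\epsilon$ so small that $P$ is a positive stochastic matrix and $B_x(vAR,v)>0$. Note that $xP=x$ and $vAR\in\mathbb R^n_0$.

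For small $\delta>0$, put
$$z=x+\delta v,\qquad b=z-zP=-\delta\epsilon\,vA,\qquad Q=P+\mathbf 1b.$$
Then $z$ is interior, $Q$ is a positive stochastic matrix, and $zQ=z$. With $g=\nabla F(x)-\nabla F(z)$,
$$bRg=\delta^2\epsilon\,B_x(vAR,v)+o(\delta^2).$$
Fix $\delta$ so that $bRg>0$.

Let $G(\rho)=F(\rho)+\theta\rho g$. The number $bR\nabla G(x)$ exceeds $bR\nabla G(z)$ by $bRg$, and both are affine in $\theta$ with slope $bRg$. We can therefore choose $\theta$ such that
$$bR\nabla G(z)<0<bR\nabla G(x).\tag{10}$$

Let the two actions have matrices $P$ and $Q$. If $\alpha_t\in[0,1]$ is the total probability of the second action at time $t$, then $\rho_{t+1}=\rho_tP+\alpha_tb$. Compare any plan with $\hat\rho_t=\rho_0P^t$. Their difference is $\rho_t-\hat\rho_t=\sum_{j<t}\alpha_jbP^{t-1-j}$, so convexity gives
$$\sum_t\gamma^t\big[G(\rho_t)-G(\hat\rho_t)\big]\ge\sum_j\gamma^{j+1}\alpha_j\sum_k\gamma^k\,bP^k\nabla G(\hat\rho_{j+1+k}).$$
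For $\rho_0=x$, each inner sum equals $bR\nabla G(x)>0$. Since $\|\hat\rho_t-x\|_1\le\|\rho_0-x\|_1$ and $\nabla G$ is continuous, all inner sums remain positive for $\rho_0$ near $x$. So $(\hat\rho_t)$ is the unique optimal plan, and it converges to $x$.

Near $z$, compare instead with $\hat\rho_t=\rho_0Q^t=z+(\rho_0-z)P^t$. The same inequality holds with $\alpha_j-1\le0$ in place of $\alpha_j$, and the inner sums are negative by (10). So this plan is uniquely optimal, and it converges to $z$. ∎

### C.2 Only entropy never expands

**Lemma 4.** *If $n\ge3$ and (9) holds, then $F=-c\mathcal H+\text{affine}$ for some $c\ge0$.*

*Proof.* Fix an interior $x$. For $i\ne j$, let $r_{ij}(v)=v_i/x_i-v_j/x_j$. Take the rate matrix whose only nonzero off-diagonal entries are $A_{ij}=1/x_i$ and $A_{ji}=1/x_j$. It satisfies $xA=0$ and $vA=-r_{ij}(v)(\mathbf e_i-\mathbf e_j)$. So (9) gives
$$r_{ij}(v)\,B_x(\mathbf e_i-\mathbf e_j,v)\ge0\qquad(v\in\mathbb R^n_0).$$
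The second linear form must vanish on the kernel of the first, since otherwise the product would change sign. Hence $B_x(\mathbf e_i-\mathbf e_j,\cdot)=c_{ij}r_{ij}$ with $c_{ij}=c_{ji}\ge0$.

For distinct $i,j,k$, summing gives $c_{ij}r_{ij}+c_{jk}r_{jk}+c_{ki}r_{ki}=0$. Also $r_{ij}+r_{jk}+r_{ki}=0$, and $r_{ij},r_{jk}$ are linearly independent on $\mathbb R^n_0$. Thus $c_{ij}=c_{jk}=c_{ki}$, and all the coefficients have a common value $c(x)$.

It remains to show that $c$ is constant. The coordinates $\zeta_i=\log(x_i/x_n)$, for $i<n$, identify the open simplex with $\mathbb R^{n-1}$. The $C^1$ function $(\mathbf e_i-\mathbf e_n)\nabla F$ has differential $c\,r_{in}=c\,d\zeta_i$. It therefore depends only on $\zeta_i$, and so does its derivative $c$. This holds for both $i=1$ and $i=2$, so $c$ is constant.

Finally, $B_x(u,v)=c\sum_su_sv_s/x_s$ is the Hessian of $-c\mathcal H$. So $F+c\mathcal H$ is affine in the interior, and by continuity on $\Delta$. ∎

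*Proof of Proposition 3.* If (9) fails, Lemma 3 gives case 2. If it holds, Lemma 4 applies, with $c>0$ because $F$ is not affine. Divide (1) by $c$ and absorb the affine term into $\ell$. Proposition 2 and (2) then give case 1. The cases exclude each other because a bistable problem does not settle. ∎

### C.3 Information gain

*Proof of Corollary 2.* For an erasure channel, let $1-c$ be the total probability of the constant columns. Then $I_E=c\mathcal H$, and $c>0$ because the rows differ. So the problem settles.

Otherwise some column $E_{o^*}$ is nonconstant and has at least two nonzero entries. In the affine space $\{y:\sum_sy_s=1\}$, its zero set is a hyperplane different from every $\{y_s=0\}$. Choose $y$ in this space with $yE_{o^*}=0$ and all $y_s\ne0$. Fix an interior $x$ and put $v=y-x$.

Suppose that $I_E=c\mathcal H+\text{affine}$. Differentiating twice along $x+tv$ gives
$$\sum_o\frac{(vE_o)^2}{(x+tv)E_o}=c\sum_s\frac{v_s^2}{x_s+tv_s}$$
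for small $t$, and hence as an identity of rational functions. Multiply by $1-t$ and let $t\to1$. The right side tends to zero, while the left side tends to $\sum_{o:\,yE_o=0}xE_o>0$. This is a contradiction.

By Lemma 4, (9) fails for $F=-I_E$. Lemma 3 gives bistability at some beliefs $x,z$, with cost $\theta E\log(xE/zE)$, the ratio taken entrywise. Up to a constant, this is $-E\log\check p$ for $\check p\propto(zE/xE)^\theta$. ∎

## D Information gain realizes a tent map

We prove Proposition 4 in three steps. We build a model whose planning map reduces to an interval map, show that this map approaches a tent map, and transfer the topological entropy.

### D.1 The model

Let $\lambda=e^h=\min\{2,\gamma^{-1/2}\}$ and $f(y)=1-\lambda|y|$, a self-map of $[-1,1]$. Consider the triangle
$$K=\{(\xi,y):1-\lambda\le y\le1-\lambda|\xi|\}\subset[-1,1]^2.$$
Describe a belief on three states by $u=\rho(1)-\rho(2)$ and $m=\rho(3)-\frac13$. Fix $0<\delta<\min\{\varepsilon/2,1/6\}$.

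*Transitions.* There is one action for each vertex $(\xi^a,y^a)$ of $K$. With $(\tau_1,\tau_2,\tau_3)=(1,-1,0)$, let $p(\cdot|s,a)$ be the belief with
$$u=\delta y^a,\qquad m=\delta(\delta\xi^a-\tau_s).$$
Its entries are within $2\delta$ of $1/3$.

Let $(\xi_t,y_{t+1})\in K$ be the mean vertex chosen at time $t$, and put $y_0=u(\rho_0)/\delta$. Since $\sum_s\rho(s)\tau_s=u(\rho)$,
$$u(\rho_t)=\delta y_t,\qquad m(\rho_{t+1})=\delta^2(\xi_t-y_t).\tag{11}$$
Every sequence in $K$ can be realized by state-independent decision rules.

*Emissions and preferences.* For $0<\eta<3/8$, take
$$E=\begin{pmatrix}\frac38+\eta&\frac38-\eta&\frac14\\[2pt] \frac38-\eta&\frac38+\eta&\frac14\\[2pt] \frac14&\frac14&\frac12\end{pmatrix},\qquad \rho E=\Big(\tfrac13-\tfrac m8+\eta u,\ \tfrac13-\tfrac m8-\eta u,\ \tfrac13+\tfrac m4\Big).$$
The eigenvalues of $E$ are $1$, $2\eta$ and $1/4$, so $-I_E$ is strictly convex. Let $H_1=H_2$ and $H_3$ be the entropies of its rows, and choose
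$$\log\check p=\big(\tfrac12,\,-\tfrac12,\,4(H_3-H_1)\big)+\text{const}.$$
The terms linear in $m$ cancel. Up to a constant, the per-step EFE is
$$\phi(\rho)-\eta u(\rho),\qquad\phi(\rho)=D_{\rm KL}(\rho E\,\|\,\text{uniform}).$$
Pinsker's inequality gives $\phi\ge m^2/8$. When $m=0$, the bound $D_{\rm KL}\le\chi^2$ gives $\phi\le6\eta^2u^2$.

*Reduction to an interval.* The compact set $X=\{\rho:|u(\rho)|\le\delta\}$ contains $\Theta(\Delta)$, and $Y=u/\delta$ maps it onto $[-1,1]$. By (11), the feasible continuations depend on $\rho_0$ only through $y_0$. Lemma 1 therefore gives a continuous $\iota:[-1,1]\to X$ with $\Theta=\iota\circ Y$ on $X$. The continuous interval map $f_\eta=Y\circ\iota$ satisfies $Y\circ\Theta=f_\eta\circ Y$.

### D.2 The interval map approaches the tent map

**Lemma 5.** *$f_\eta\to f$ uniformly as $\eta\downarrow0$.*

*Proof.* Let $W(y)=\sum_{t\ge0}\gamma^tf^t(y)$. This is the unique bounded solution of $W(y)=y+\gamma W(f(y))$ on $[-1,1]$. If $\gamma\ge1/4$, then $\gamma\lambda^2=1$, and substitution shows that
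$$W(y)=\frac1{2(1-\gamma)}-\frac{(1-y)^2}2.$$
If $\gamma<1/4$, then $W(y)-y$ has Lipschitz constant at most $2\gamma/(1-2\gamma)<1$. In both cases $W$ is strictly increasing and 2-Lipschitz, so $W\circ f$ is 4-Lipschitz.

For any sequence in $[-1,1]$, the equation for $W$ gives
$$\sum_{t\ge0}\gamma^ty_{t+1}=W(f(y_0))-\sum_{t\ge0}\gamma^t\big[W(f(y_t))-W(y_{t+1})\big].$$
Drop the terms of (1) that are fixed by $\rho_0$, and divide by $\gamma\eta\delta$. The optimal plan then minimizes
$$C=\sum_{t\ge0}\gamma^t\Big[\frac{\phi(\rho_{t+1})}{\eta\delta}+W(f(y_t))-W(y_{t+1})\Big].$$
The choice $\xi_t=y_t$, $y_{t+1}=f(y_t)$ is feasible and has $m(\rho_{t+1})=0$. So the minimum of $C$ is at most $6\eta\delta/(1-\gamma)$.

Put $M=\delta^3/(16\eta)$. By (11), $\phi(\rho_{t+1})/(\eta\delta)\ge2M(\xi_t-y_t)^2$. Using the Lipschitz bound and $Mr^2-4|r|\ge-4/M$, the $t$-th bracket of $C$ is at least
$$M(\xi_t-y_t)^2+\big[W(f(\xi_t))-W(y_{t+1})\big]-\frac4M .$$
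The first two terms are nonnegative, because $y_{t+1}\le f(\xi_t)$. Keeping them only for $t=0$, we find that the optimal plan satisfies
$$M(\xi_0-y_0)^2+\big[W(f(\xi_0))-W(y_1)\big]\le\frac{6\eta\delta+4/M}{1-\gamma}.$$
As $\eta\downarrow0$, $M\to\infty$ and the right side tends to zero, uniformly in $y_0$. Thus $\xi_0-y_0\to0$. Since $W^{-1}$ is uniformly continuous, also $y_1-f(\xi_0)\to0$. Hence $f_\eta(y_0)=y_1\to f(y_0)$ uniformly. ∎

### D.3 Topological entropy

*Proof of Proposition 4.* We use three classical facts about continuous self-maps of a compact interval [20, Chs. 2 and 4].

- A piecewise linear map with slopes $\pm\lambda$, where $\lambda>1$, has topological entropy $\log\lambda$ (Misiurewicz–Szlenk).
- Topological entropy is lower semicontinuous under uniform convergence (Misiurewicz).
- A map with positive topological entropy has periodic points of arbitrarily large least period (Misiurewicz, Sharkovskii).

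By Lemma 5 and the first two facts, $h_{\rm top}(f_\eta)\ge h-\varepsilon>0$ for small $\eta$. Since $f_\eta$ is a continuous factor of $\Theta|_X$, we have $h_{\rm top}(\Theta)\ge h_{\rm top}(f_\eta)$.

Finally, $\Theta^k\circ\iota=\iota\circ f_\eta^k$ and $Y\circ\iota=f_\eta$. So if $y$ has least period $q$ under $f_\eta$, then $\iota(y)$ has least period $q$ under $\Theta$. The third fact completes the proof. ∎
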